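# On the Dimension Needed for Several Distributions to Have a Common Nearly Symmetric Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is halfspace symmetric about a point if every closed halfspace containing the point has probability at least 1/2. By the ham sandwich theorem, any $m$ distributions on $\mathbf R^m$ can be projected onto one line so as to become halfspace symmetric about one point. We treat projections of any fixed dimension $k\ge2$, with 1/2 relaxed to $1/2-\varepsilon$. For all $m$ and all small $\varepsilon$, the least dimension $d$ in which any $m$ distributions have such a common projection is shown to be $m\,\varepsilon^{-(2-2/k)}$, up to a power of $\log(1/\varepsilon)$ depending only on $k$. Equivalently, for large $d/m$, the depth that can be guaranteed for a common flat of codimension $k$ falls short of 1/2 by $(m/d)^{k/(2k-2)}$, up to logarithmic factors. For approximate central symmetry, measured on halfspaces, the exponent $2-2/k$ becomes $2-2/(k+1)$. The upper bounds rest on the construction of a continuous nonlinear skewness functional, with nearly the fewest possible components, whose vanishing forces approximate halfspace symmetry.

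*AMS 2020 Subject Classification:* Primary 62H05; Secondary 52A35, 11K38.

*Key words and phrases:* multivariate symmetry; halfspace depth; ham sandwich theorem; center transversal; discrepancy.

## 1 Introduction

Zuo and Serfling (2000) introduced *halfspace symmetry* as a broad condition under which a multivariate distribution has an unambiguous median. Part of their purpose was to enlarge the class of distributions that symmetric models can approximate. They noted that all univariate distributions are halfspace symmetric, while some bivariate ones are not. We ask how much of the univariate fact survives when a projection may be chosen:

> How large must $d$ be for any $m$ distributions on $\mathbf R^d$ to have a $k$-dimensional projection in which all of them are within $\varepsilon$ of being symmetric about a single point?

For halfspace symmetry this is a question about flats. The *depth* of a flat is the infimum of the probabilities of the closed halfspaces containing it. We seek one flat of codimension $k$ having depth at least $1/2-\varepsilon$ in all $m$ distributions.

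For $k=1$, the ham sandwich theorem (Stone and Tukey (1942)) gives depth 1/2 when $d\ge m$. For general $k$, the center transversal theorem of Živaljević and Vrećica (1990) and Dol'nikov (1992) gives depth $1/(k+1)$ when $d\ge m+k-1$. Building on Magazinov and Pór (2018), Blagojević, Karasev, and Magazinov (2018) raised this to $1/(k+1)+1/(3(k+1)^3)$ for $k\ge2$, with $d$ still linear in $m$.

Depths near 1/2 have been obtained for a single distribution. Bukh, Matoušek, and Nivasch (2010) proved that depth $1/2-1/(4d-2)$ is attainable for $k=2$. Their "centerflat conjecture" predicts a deficit of order $1/d$ for every fixed $k$. Klartag (2010) showed that absolutely continuous distributions have nearly spherical $k$-dimensional marginals, in a transportation sense, once $d\ge(C/\varepsilon)^{Ck}$. As Magazinov and Pór observe, this implies that the deficit tends to zero.

We answer the question above for every fixed $k$, all $m$, and all small $\varepsilon$. Up to powers of $\log(1/\varepsilon)$ depending only on $k$, the dimension required is

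- $m\,\varepsilon^{-(2-2/k)}$ for halfspace symmetry ($k\ge2$), and
- $m\,\varepsilon^{-(2-2/(k+1))}$ for central symmetry measured on halfspaces ($k\ge1$).

No assumption is placed on the distributions. For example, in codimension 3 the best depth that can be guaranteed for one distribution is $1/2-d^{-3/4+o(1)}$.

Section 2 defines the approximate symmetries and states the main tool, Theorem 2.1. It says that about $\varepsilon^{-(2-2/k)}$ continuous odd equations suffice to force approximate halfspace symmetry in $\mathbf R^k$. Section 3 gives the upper and lower bounds on the dimension (Theorems 3.1 and 3.2) and their consequences. Section 4 compares the symmetry notions and lists what remains open. The two longer proofs are in the Appendix.

## 2 Approximate Notions of Multivariate Symmetry

Throughout, distributions are Borel probability measures, and

$$\gamma(\ell)=2-2/\ell .$$

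The symbols $c$, $C$, and $\varepsilon_0$ denote positive constants that depend only on the fixed dimension $k$ or $\ell$ and may change between occurrences. If $X$ has distribution $F$, then $F^-$ and $AF$ denote the distributions of $-X$ and $AX$.

### 2.1 Definitions and First Properties

We call a distribution $F$ on $\mathbf R^k$ *$\varepsilon$-halfspace symmetric* about $\theta$ if

$$F(H)\ge \tfrac12-\varepsilon\quad\text{for every closed halfspace } H\ni\theta. \tag{1}$$

We call it *$\varepsilon$-centrally symmetric* about $\theta$ if

$$|F(\theta+H)-F(\theta-H)|\le2\varepsilon\quad\text{for every closed halfspace } H. \tag{2}$$

For $\varepsilon=0$ these are halfspace and central symmetry. Both conditions are preserved when a nonsingular affine map is applied to $F$ and $\theta$.

**Lemma 2.1** *Condition (2) implies (1). For fixed $\theta$ and $\varepsilon$, each condition is preserved under weak limits.*

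PROOF. Take $\theta=0$. If $H$ has the origin on its boundary, then $F(H)+F(-H)\ge1$, so (2) gives (1). Condition (1) passes to weak limits by the portmanteau theorem. Condition (2) says that, for each $a\neq0$, the distribution functions of $a'X$ and $-a'X$ differ by at most $2\varepsilon$. This passes to the limit at common continuity points, and then everywhere by right continuity. □

**Remarks 2.1** (i) If (1) holds, then $(F+2\varepsilon\delta_\theta)/(1+2\varepsilon)$ is exactly halfspace symmetric about $\theta$. Conversely, (1) holds if $F$ is within total variation distance $\varepsilon$ of a distribution halfspace symmetric about $\theta$. Thus (1) measures distance to the halfspace symmetric model within a factor of 2.

(ii) For absolutely continuous $F$, condition (1) is the same as (2) restricted to halfspaces with the origin on the boundary. At $\varepsilon=0$, that restricted condition characterizes angular symmetry (Zuo and Serfling (2000), Theorem 2.2). □

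### 2.2 Characterizations and Interrelations

For $\ell\ge2$, let $\mathcal M_\ell$ be the class of distributions on $\mathbf R^\ell$ giving probability zero to every hyperplane through the origin. It carries the topology of weak convergence. For $F\in\mathcal M_\ell$ and nonzero vectors $a,b$, put

$$S_F(a)=\int\operatorname{sgn}(a'x)\,dF(x),\qquad \rho_F(a,b)=F\{x:(a'x)(b'x)<0\}.$$

Then $S_{F^-}=-S_F$ and $\rho_{F^-}=\rho_F$. Moreover,

$$F\text{ is $\varepsilon$-halfspace symmetric about }0\iff \sup_a|S_F(a)|\le2\varepsilon. \tag{3}$$

**Lemma 2.2** *The functions $S_F$ and $\rho_F$ are continuous. If $F_n\to F$ in $\mathcal M_\ell$, then $S_{F_n}\to S_F$ and $\rho_{F_n}\to\rho_F$ uniformly.*

PROOF. It is enough to consider unit vectors. Let $a_n\to a$, $b_n\to b$, $X_n\sim F_n$, and $X\sim F$. Then $(a_n'X_n,b_n'X_n)$ converges in distribution to $(a'X,b'X)$, which puts no mass on the coordinate axes. Hence both functions are jointly continuous in the vectors and the distribution. Compactness of the sphere gives uniformity. □

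Central symmetry is halfspace symmetry in one more dimension. For $X\sim F$ on $\mathbf R^k$, let $F^\sharp$ be the distribution of $(X,\zeta)$, where $\zeta$ is an independent fair sign. The map $F\mapsto F^\sharp$ is weakly continuous, and $(F^-)^\sharp=(F^\sharp)^-$.

**Lemma 2.3** *Let $F$ be absolutely continuous on $\mathbf R^k$. Then $F^\sharp\in\mathcal M_{k+1}$, and $F$ is $\varepsilon$-centrally symmetric about $0$ if and only if $F^\sharp$ is $\varepsilon$-halfspace symmetric about $0$.*

PROOF. For $(a,t)\ne0$, the variable $a'X+t\zeta$ is almost surely nonzero. We have $S_{F^\sharp}(0,t)=0$. For $a\ne0$,

$$S_{F^\sharp}(a,t)=\tfrac12E[\operatorname{sgn}(a'X+t)+\operatorname{sgn}(a'X-t)]=P(-a'X\le t)-P(a'X\le t).$$

Now use (3). □

### 2.3 A Skewness Functional

Condition (3) involves infinitely many directions. The next result shows that finitely many continuous odd equations imply it. The proof is in the Appendix.

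**Theorem 2.1** *Let $\ell\ge2$ and $0<\varepsilon\le\varepsilon_0$. There are an integer*

$$L\le\varepsilon^{-\gamma(\ell)}\big(\log(1/\varepsilon)\big)^{C}$$

*and a continuous map $\Phi:\mathcal M_\ell\to\mathbf R^L$ such that*

(i) $\Phi(F^-)=-\Phi(F)$ *for all $F$;*

(ii) *if $\Phi(F)=0$, then $F$ is $\varepsilon$-halfspace symmetric about the origin.*

**Remarks 2.2** (i) For $\varepsilon<1/2$, no functional of the form $\Phi(F)=\int f\,dF$, with $f$ bounded, measurable, and odd, has property (ii), however large $L$ is. To see this, take $G_1,G_2,\ldots\in\mathcal M_\ell$, any two of which are strictly separated by a hyperplane through the origin. Pass to a subsequence along which $\Phi(G_n)$ converges. Then $F_n=(G_n+G_{n+1}^-)/2$ lies strictly on one side of such a hyperplane, while $\Phi(F_n)\to0$. The range of $\Phi$ is convex and symmetric, so $0$ is in its relative interior. Mixing a vanishing proportion of another distribution into $F_n$ therefore makes $\Phi$ exactly zero.

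(ii) The exponent $\gamma(\ell)$ comes from the discrepancy theorem of Matoušek, Welzl, and Wernisch (1993), which approximates a distribution by about $\varepsilon^{-\gamma(\ell)}$ points. That theorem gives no continuity in the distribution, and supplying continuity is the main difficulty.

In Hilbert space, Cohen, DeVore, Petrova, and Wojtaszczyk (2022) pass from covering numbers to continuous encodings by random dimension reduction, and we use that idea. Here the functions $S_F$ have no finite cover at small scales in the uniform norm. We therefore count combinatorial types instead, and compare different types by a stable selection rule (Lemma A.1). □

## 3 Nearly Symmetric Projections

### 3.1 The dimension required

We treat two cases together.

**Case H.** Here $k\ge2$ and $\ell=k$, and "$\varepsilon$-symmetric" refers to (1).

**Case C.** Here $k\ge1$ and $\ell=k+1$, and "$\varepsilon$-symmetric" refers to (2).

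In each case let $D_k(m,\varepsilon)$ be the least $d\ge k$ with the following property. For any distributions $F_1,\ldots,F_m$ on $\mathbf R^d$, there are a $k\times d$ matrix $A$ of rank $k$ and a point $\theta\in\mathbf R^k$ such that every $AF_i$ is $\varepsilon$-symmetric about $\theta$. By affine invariance, the rows of $A$ may be taken orthonormal.

**Theorem 3.1** *In either case, let $m\ge1$, $0<\varepsilon\le\varepsilon_0$, and*

$$d\ge m\,\varepsilon^{-\gamma(\ell)}\big(\log(1/\varepsilon)\big)^{C}.$$

*For any distributions $F_1,\ldots,F_m$ on $\mathbf R^d$, there is a $k\times d$ matrix $A$ of rank $k$ such that every $AF_i$ is $\varepsilon$-symmetric about the origin.*

PROOF. Take $L$ and $\Phi$ from Theorem 2.1. We show that $d\ge mL+k$ suffices. For $t$ in the unit sphere $\mathbf S^{d-k}\subset\mathbf R^{d-k+1}$, let $A_t$ have the $k$ rows

$$(t',0,\ldots,0),\quad(0,t',0,\ldots,0),\quad\ldots,\quad(0,\ldots,0,t').$$

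Their first nonzero entries are in distinct columns, so $A_t$ has rank $k$. Also $A_{-t}=-A_t$.

Suppose first that the $F_i$ are absolutely continuous. Then so are the $A_tF_i$, and they depend continuously on $t$. Put $\Psi_i(t)=\Phi(A_tF_i)$ in Case H, and $\Psi_i(t)=\Phi((A_tF_i)^\sharp)$ in Case C. The map

$$(\Psi_1,\ldots,\Psi_m):\mathbf S^{d-k}\to\mathbf R^{mL}$$

is continuous and odd. Since $d-k\ge mL$, it has a zero by the Borsuk–Ulam theorem. Theorem 2.1, together with Lemma 2.3 in Case C, gives the conclusion at that zero.

For general $F_i$, apply this to the convolutions $F_i^{(n)}=F_i*N(0,n^{-1}I_d)$, obtaining points $t_n$. Along a subsequence $t_n\to t$, and then $A_{t_n}F_i^{(n)}\to A_tF_i$ weakly. Lemma 2.1 completes the proof. □

The converse holds even when the center is free and the distributions have densities. Its proof is in the Appendix.

**Theorem 3.2** *In either case, let $m\ge1$, $0<\varepsilon\le\varepsilon_0$, and*

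$$k\le d\le c\,m\,\varepsilon^{-\gamma(\ell)}/\log(1/\varepsilon).$$

*There are absolutely continuous distributions $F_1,\ldots,F_m$ on $\mathbf R^d$ such that, for every $k\times d$ matrix $A$ of rank $k$ and every $\theta\in\mathbf R^k$, some $AF_i$ is not $\varepsilon$-symmetric about $\theta$.*

Together the two theorems give

**Corollary 3.1** *In either case, for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\frac{c\,m\,\varepsilon^{-\gamma(\ell)}}{\log(1/\varepsilon)}\;\le\; D_k(m,\varepsilon)\;\le\; m\,\varepsilon^{-\gamma(\ell)}\big(\log(1/\varepsilon)\big)^{C}.$$

**Remark 3.1** The proof of Theorem 3.1 shows that any continuous map with properties (i) and (ii) of Theorem 2.1 gives $D_\ell(m,\varepsilon)\le mL+\ell$ in Case H. Letting $m\to\infty$ yields $L\ge c\,\varepsilon^{-\gamma(\ell)}/\log(1/\varepsilon)$. The number of components in Theorem 2.1 is thus optimal up to logarithmic factors. □

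### 3.2 Deep flats

The closed halfspaces containing the flat $\{x:Ax=\theta\}$ are the inverse images under $A$ of those containing $\theta$. Let $\Delta_k(d,m)$ be the infimum of the $\varepsilon>0$ such that any $m$ distributions on $\mathbf R^d$ have a common flat of codimension $k$ with depth at least $1/2-\varepsilon$ in each. Solving the conditions of Theorems 3.1 and 3.2 for $\varepsilon$ gives

**Corollary 3.2** *Fix $k\ge2$. If $x=d/m$ exceeds a constant depending only on $k$, then*

$$c\,(x\log x)^{-k/(2k-2)}\;\le\;\Delta_k(d,m)\;\le\; x^{-k/(2k-2)}(\log x)^{C}.$$

For $k=2$ and $m=1$, this agrees up to logarithms with the theorem of Bukh, Matoušek, and Nivasch (2010). Their conjecture asserts that $\Delta_k(d,1)\le(k-1)/(4d-2k+2)$. For each $k\ge3$, the corollary shows that this fails for large $d$, and it identifies the correct exponent.

### 3.3 Polynomial bisection

The polynomial ham sandwich theorem provides one polynomial that bisects several distributions. Theorem 3.1 provides a linear space of polynomials, all of which nearly do so.

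**Corollary 3.3** *Let $k\ge2$ and $0<\varepsilon\le\varepsilon_0$, and let $F_1,\ldots,F_m$ be distributions on $\mathbf R^p$. Suppose that*

$$\binom{p+q}{p}\ge m\,\varepsilon^{-\gamma(k)}\big(\log(1/\varepsilon)\big)^{C}.$$

*Then there is a $k$-dimensional space of polynomials of degree at most $q$ in which every nonzero $f$ satisfies $F_i\{f\ge0\}\ge1/2-\varepsilon$ and $F_i\{f\le0\}\ge1/2-\varepsilon$ for all $i$.*

PROOF. Map $x$ to the vector of all its monomials of degree at most $q$, and apply Theorem 3.1 to the image distributions. The rows of $A$ are the coefficient vectors of a basis. □

## 4 Concluding Discussion

Corollary 3.1 measures how much is gained by relaxing central symmetry. Up to logarithms, approximate halfspace symmetry in $k+1$ dimensions is guaranteed in the same ambient dimension as approximate central symmetry in $k$ dimensions.

The further step from angular to halfspace symmetry does not change the exponent. The lower bound uses absolutely continuous distributions, for which the two approximate notions agree in the sense of Remarks 2.1(ii). Thus the possibility of placing probability on the center, which separates the exact notions, gives no polynomial advantage in the worst case.

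Three questions remain open here. The power of the logarithm is not determined, and the one produced by our proof grows quickly with $k$. For that reason the results do not cover $k$ growing rapidly with $d$. Finally, the projection is obtained from the Borsuk–Ulam theorem, and we do not know whether one of this quality can be found efficiently.

## Appendix: Remaining Proofs

### A.1 A stable selection rule

Fix $\ell\ge2$ and $Q\ge3$. A *tower* is a finite metric space $(V,\rho)$ of diameter at most 1, together with nonempty subsets $V_1,\ldots,V_\ell$ of at most $Q$ points each, such that $V_1$ is a single point and

$$\rho(v,w)=\max_{y\in V_{j-1}}|\rho(v,y)-\rho(w,y)|,\qquad v,w\in V_j,\quad 2\le j\le\ell. \tag{A.1}$$

Two towers $V$ and $\tilde V$ are *$\alpha$-matched* by relations $E_j\subset V_j\times\tilde V_j$ if every point of $V_j$ and of $\tilde V_j$ occurs in some pair of $E_j$, and

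$$|\rho(v,w)-\tilde\rho(\tilde v,\tilde w)|\le\alpha\quad\text{for all }(v,\tilde v),(w,\tilde w)\in E_1\cup\cdots\cup E_\ell .$$

A *rule of level $j$* takes a tower, a function $h:V_j\to\mathbf R$, and a seed drawn from a fixed finite probability space, and returns a point of $V_j$. The rule sees only one tower. We want it to make corresponding choices in matched towers without knowing the matching.

The construction uses isolation of a maximizer by random perturbation, as in Mulmuley, Vazirani, and Vazirani (1987). It also uses a shared seed to reproduce an output, as in Impagliazzo, Lei, Pitassi, and Sorrell (2022).

**Lemma A.1** *For $1\le j\le\ell$ and $0<p\le1/2$, there is $K=K(j,p)$, with $1\le K\le(p^{-1}\log Q)^C$, such that for every $r>0$ some rule of level $j$ has the following properties.*

(a) *Its output $u$ always satisfies $h(u)\ge\max h-1$.*

(b) *Suppose that $V$ and $\tilde V$ are $(r/K)$-matched and that $|h(v)-\tilde h(\tilde v)|\le1/K$ for $(v,\tilde v)\in E_j$. Let $u$ and $\tilde u$ be the outputs for the same seed. With probability at least $1-p$, every $v$ with $(v,\tilde u)\in E_j$ satisfies $\rho(u,v)\le r$.*

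PROOF. For $j=1$, take $K=1$ and return the only point. For $j\ge2$, proceed by induction and set

$$n=\lceil2048\,p^{-2}\log Q\rceil,\qquad p_*=\frac p{2n},\qquad K_*=K(j-1,p_*),$$

$$r_*=\frac r{1024\,nK_*},\qquad K=1024\,nK_*^2 .$$

The bound on $K$ follows from that on $K_*$, with a larger exponent. Call the rule of level $j-1$ with parameters $p_*,r_*$ the *lower rule*.

*1°. The rule.* Define a random function $\psi$ on $[0,1]$ by placing independent fair signs at the multiples of $r/2$ and interpolating linearly. It is bounded by 1 and has Lipschitz constant at most $4/r$. Each $\psi(x)$ is symmetrically distributed, with $E|\psi(x)|\ge1/2$. Its values at two points more than $r$ apart are independent.

Put $h_0=2nh$. For $i=1,\ldots,n$, define a function on $V_{j-1}$ by

$$g_i(y)=E_\psi\max_{v\in V_j}\big[h_{i-1}(v)+\psi(\rho(v,y))\big]-\max h_{i-1}.$$

By Jensen's inequality, $g_i\ge0$. Apply the lower rule to $16g_i$ with a fresh seed. Its output $y_i$ satisfies

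$$g_i(y_i)\ge\max g_i-1/16. \tag{A.2}$$

Then draw a fresh copy $\psi_i$ of $\psi$ and put

$$h_i(v)=h_{i-1}(v)+\psi_i(\rho(v,y_i)).$$

Finally, draw $I$ independently and uniformly from $\{0,\ldots,n-1\}$. Return a maximizer $u$ of $h_I$, with ties broken in any fixed way. The seed consists of the lower seeds, the $\psi_i$, and $I$. Since $|h_I-2nh|\le n$, property (a) holds.

*2°. The maximum is usually isolated.* Call $i\in\{0,\ldots,n-1\}$ *ambiguous* if $h_i$ has a maximizer $w$ and a point $v$ with $h_i(v)\ge\max h_i-1/4$ and $\rho(w,v)>r$.

For such an $i$, (A.1) gives $y\in V_{j-1}$ for which $x_1=\rho(w,y)$ and $x_2=\rho(v,y)$ differ by more than $r$. Hence

$$g_{i+1}(y)\ge E\max\{\psi(x_1),\psi(x_2)-\tfrac14\}=-\tfrac18+\tfrac12E\big|\psi(x_1)-\psi(x_2)+\tfrac14\big|\ge\tfrac18 .$$

The last step uses independence and the inequality $E|Z+t|\ge E|Z|$ for symmetric $Z$. By (A.2), $g_{i+1}(y_{i+1})\ge1/16$.

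On the other hand, $g_i(y_i)$ is the conditional expectation of $\max h_i-\max h_{i-1}$. Therefore

$$E\sum_{i=1}^ng_i(y_i)=E\max h_n-\max h_0\le E\max_{v\in V_j}\sum_{i=1}^n\psi_i(\rho(v,y_i))\le\sqrt{2n\log Q}.$$

For the final inequality, each sum is a martingale with increments bounded by 1, so its moment generating function is at most $e^{n\lambda^2/2}$, and there are at most $Q$ sums. It follows that

$$P(I\text{ is ambiguous})\le16\sqrt{2n^{-1}\log Q}\le p/2. \tag{A.3}$$

*3°. The two runs stay close.* Under the hypotheses of (b), put

$$e_i=\max_{(v,\tilde v)\in E_j}|h_i(v)-\tilde h_i(\tilde v)|.$$

Then $e_0\le2n/K\le1/(128K_*)$. Condition on the first $i-1$ rounds, and suppose that $e_{i-1}\le1/(64K_*)$. Every point of $V_j$ and $\tilde V_j$ occurs in $E_j$, so for $(y,\tilde y)\in E_{j-1}$,

$$16\,|g_i(y)-\tilde g_i(\tilde y)|\le16\,(2e_{i-1}+4/K)\le1/K_* .$$

Also $r/K=r_*/K_*$. Thus property (b) of the lower rule applies. With conditional probability at least $1-p_*$, any $y$ matched to $\tilde y_i$ has $\rho(y_i,y)\le r_*$. In that event,

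$$|\rho(v,y_i)-\tilde\rho(\tilde v,\tilde y_i)|\le r_*+r/K\le2r_*,\qquad(v,\tilde v)\in E_j,$$

and so

$$e_i\le e_{i-1}+8r_*/r=e_{i-1}+1/(128\,nK_*).$$

By induction on $i$, with probability at least $1-np_*=1-p/2$, all the $e_i$ are at most $1/(64K_*)$. On this event, any $v$ matched to $\tilde u$ satisfies

$$h_I(v)\ge\max\tilde h_I-e_I\ge\max h_I-2e_I\ge\max h_I-1/4 .$$

Unless $I$ is ambiguous for the run on $V$, this gives $\rho(u,v)\le r$. Together with (A.3), it proves (b). □

### A.2 Proof of Theorem 2.1

Write $\gamma=\gamma(\ell)$. Let $\delta>0$ be small; it is chosen at the end.

*1°. Finite approximations.* A *configuration* is a nonempty list $z=(z_1,\ldots,z_n)$ of points in $\mathbf R^\ell$ with nonzero first coordinates. A vector $a$ is *generic* for $z$ if $a'z_i\ne0$ for all $i$. In that case put

$$\sigma_z(a)=(\operatorname{sgn}a'z_1,\ldots,\operatorname{sgn}a'z_n).$$

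For $v,w\in\{-1,1\}^n$, let $\mu(v)$ be the average of the entries of $v$, and let $\rho(v,w)$ be the proportion of entries in which $v$ and $w$ differ. Let $\operatorname{err}(z,F)$ be the supremum, over generic $a$ and $b$, of

$$\max\big\{|\mu(\sigma_z(a))-S_F(a)|,\ |\rho(\sigma_z(a),\sigma_z(b))-\rho_F(a,b)|\big\}.$$

We say that $z$ *approximates* $F$ if $\operatorname{err}(z,F)<\delta$.

We use the following theorem of Matoušek, Welzl, and Wernisch (1993). Consider a family of subsets of a finite set such that, for every $s$, any $s$ members divide the set into at most $Bs^D$ classes. Then there is a subset of size

$$O\big(\delta^{-(2-2/(D+1))}(\log(1/\delta))^{O(1)}\big)$$

that reproduces the relative frequency of every member to within $\delta$. The implied constants depend only on $B$ and $D\ge1$.

Take the family of sets $\{x:a'x>0\}$ and $\{x:(a'x)(b'x)<0\}$. Any $s$ of them are defined by at most $2s$ hyperplanes through the origin, so the hypothesis holds with $D=\ell-1$.

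This family is also a Vapnik–Chervonenkis class. Hence some finite sample from $F\in\mathcal M_\ell$ reproduces its probabilities to within $\delta/5$. The sample points may be taken distinct and with nonzero first coordinates, since this holds almost surely. Apply the theorem to the sample, again with accuracy $\delta/5$. We find that every $F\in\mathcal M_\ell$ is approximated by a configuration of at most $R$ points, where

$$R\le\delta^{-\gamma}(\log(1/\delta))^C. \tag{A.4}$$

From now on all configurations have at most $R$ points.

*2°. Types.* For $1\le j\le\ell$, let

$$\Omega_j=\{a:a_j>0,\ a_{j+1}=\cdots=a_\ell=0\},\qquad V_j(z)=\{\sigma_z(a):a\in\Omega_j\text{ generic}\}.$$

Generic vectors are relatively open and dense in $\Omega_j$, because each $z_i$ has nonzero first coordinate. The *type* of $z$ is the list $(V_1(z),\ldots,V_\ell(z))$.

Append the standard basis vectors to $z$. The signs of the $\ell\times\ell$ determinants of the enlarged list determine which sign vectors linear functionals can take on it (Björner et al. (1999), Chapter 3). They therefore determine the type.

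These determinants are at most $(R+\ell)^\ell$ polynomials of degree at most $\ell$ in at most $\ell R$ variables. For $s\ge\nu\ge2$, any $s$ polynomials of degree at most $\ell$ in $\nu$ variables have at most $(50\ell s/\nu)^\nu$ sign patterns (Matoušek (2002), Theorem 6.2.1). As in the count of order types by Goodman and Pollack (1986), the number $M$ of types consequently satisfies

$$\log M\le CR\log R. \tag{A.5}$$

*3°. Each type is a tower.* We use the metric $\rho$ on $\{-1,1\}^n$. The set $V_1(z)$ is a single point. Counting cells of a hyperplane arrangement gives $|V_j(z)|\le Q:=(R+1)^\ell$.

To prove (A.1), take $v=\sigma_z(a)$ and $w=\sigma_z(b)$ with $a,b\in\Omega_j$ and $a_j=b_j=1$. Perturb the first $j-1$ coordinates of $b$, without changing $w$, so that $x=b-a$ is generic and $x_{j-1}\ne0$.

Since $b=a+x$, the vector $w$ agrees with $v$ in every entry where $v$ and $\sigma_z(x)$ agree. Hence

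$$\rho(v,\sigma_z(x))=\rho(v,w)+\rho(w,\sigma_z(x)).$$

One of $x$ and $-x$ belongs to $\Omega_{j-1}$, and $\rho(\cdot,\sigma_z(-x))=1-\rho(\cdot,\sigma_z(x))$. So the maximum in (A.1) is at least $\rho(v,w)$. The triangle inequality gives the reverse bound.

*4°. A random sign for each skew type.* Put $K=K(\ell,1/4)$ and $r=2\delta K$. Call a type $\tau$ *skew* if $\max_{v\in V_\ell}|\mu(v)|\ge5r$.

For a skew type, apply the rule of Lemma A.1 at level $\ell$, with $p=1/4$, to $h(v)=|\mu(v)|/r$. By (a), the output $u$ has $|\mu(u)|\ge4r$. Define $s(\tau)=\operatorname{sgn}\mu(u)$, using the same seed for all types.

Call two skew types $\tau,\tilde\tau$ *alike* if some $F\in\mathcal M_\ell$ is approximated both by a configuration $z$ of type $\tau$ and by a configuration $\tilde z$ of type $\tilde\tau$. Call them *opposite* if, for some $F$, such a $z$ approximates $F$ and such a $\tilde z$ approximates $F^-$. In either situation set

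$$E_j=\{(\sigma_z(a),\sigma_{\tilde z}(a)):a\in\Omega_j\text{ generic for both}\}.$$

By the density of generic vectors, every point of $V_j(z)$ and of $V_j(\tilde z)$ occurs. Since $\rho_{F^-}=\rho_F$, the towers are $2\delta$-matched, and $2\delta=r/K$. For $(v,\tilde v)\in E_\ell$ we also have

$$|\mu(v)\mp\mu(\tilde v)|\le2\delta,$$

with the upper sign for alike types and the lower sign for opposite types. In particular $|h(v)-\tilde h(\tilde v)|\le1/K$.

Property (b) now applies. With probability at least 3/4, a point $v$ matched to $\tilde u$ has $\rho(u,v)\le r$, and so

$$|\mu(u)\mp\mu(\tilde u)|\le2r+2\delta\le3r<|\mu(u)|.$$

Thus $E[s(\tau)s(\tilde\tau)]\ge1/2$ for alike types, and $E[s(\tau)s(\tilde\tau)]\le-1/2$ for opposite types.

*5°. The functional.* Take $L$ independent seeds, and let $w_\tau\in\{-1,1\}^L$ list the resulting values of $s(\tau)$. Consider the requirements

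$$w_\tau'w_{\tilde\tau}>0\ \text{ for alike types},\qquad w_\tau'w_{\tilde\tau}<0\ \text{ for opposite types}. \tag{A.6}$$

There are at most $2M^2$ of them. By Hoeffding's inequality, each fails with probability at most $e^{-L/8}$. By (A.5), we can fix $L\le CR\log R$ and seeds for which all of them hold.

For each skew type put

$$\varphi_\tau(F)=\max\Big\{0,\ \delta-\inf_{z\text{ of type }\tau}\operatorname{err}(z,F)\Big\}.$$

This is Lipschitz in $(S_F,\rho_F)$ for the uniform norm, so it is continuous by Lemma 2.2. It is positive exactly when some configuration of type $\tau$ approximates $F$. Define

$$\Phi(F)=\sum_{\tau\text{ skew}}\big(\varphi_\tau(F)-\varphi_\tau(F^-)\big)\,w_\tau .$$

Then $\Phi$ is continuous and satisfies (i).

Suppose that $\sup|S_F|>6r$. Choose $z$ approximating $F$, and let $\tau_0$ be its type. Since $S_F$ is odd and continuous, some generic $a\in\Omega_\ell$ has $|S_F(a)|>6r$. As $\delta\le r$, the type $\tau_0$ is skew.

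Every skew $\tau$ with $\varphi_\tau(F)>0$ is alike to $\tau_0$, and every one with $\varphi_\tau(F^-)>0$ is opposite to $\tau_0$. By (A.6),

$$w_{\tau_0}'\Phi(F)\ge L\,\varphi_{\tau_0}(F)>0 .$$

Hence $\Phi(F)=0$ implies $\sup|S_F|\le6r=12\delta K$.

Finally, (A.4) and Lemma A.1 give $K\le(\log(1/\delta))^{C_1}$ for small $\delta$, with $C_1$ depending only on $\ell$. Choose $\delta=\varepsilon(\log(1/\varepsilon))^{-C_1-1}$. For small $\varepsilon$ we have $12\delta K\le2\varepsilon$, so (3) gives (ii). The bound on $L$ follows from (A.4). □

### A.3 Proof of Theorem 3.2

Write $\gamma=\gamma(\ell)$, and let $N$ be a large integer, chosen at the end. The distributions will be slightly smoothed Gaussian samples of size $N$. The first two steps follow the harmonic analysis method for discrepancy lower bounds; compare Beck (1984).

*1°. Test functions.* Choose points $\xi_1,\ldots,\xi_N$ in

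$$\{u\in\mathbf S^{\ell-1}:u_1\ge1/2,\ u_\ell\ge1/2\}$$

at mutual distances greater than $2s$, where $s=cN^{-1/(\ell-1)}\le1/4$. Fix a smooth function $\chi:\mathbf R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. On the sphere define

$$\beta_q(u)=\chi(\|u-\xi_q\|^2/s^2)-\chi(\|u+\xi_q\|^2/s^2),\qquad 1\le q\le N.$$

These functions are odd and have disjoint supports. Extend them by $\beta_q(x)=\beta_q(x/\|x\|)$ and $\beta_q(0)=0$. For $y\in\mathbf R^k$ put

$$B_q(y)=\beta_q(y)\ \text{ in Case H},\qquad B_q(y)=\tfrac12\big(\beta_q(y,1)+\beta_q(y,-1)\big)\ \text{ in Case C}.$$

Each $\beta_q$ has Lipschitz constant at most $C/s$ on the sphere. By disjointness of the supports, for $y\neq0$,

$$\sum_q|B_q(y)|\le1,\qquad\sum_q|B_q(y)-B_q(\tilde y)|\le\frac{C\|y-\tilde y\|}{s\|y\|}. \tag{A.7}$$

If $Y\sim N(-\theta,I_k)$ with $\|\theta\|\le10$, then

$$P(|B_q(Y)|\ge1/2)\ge c/N,\qquad P(B_q(Y)\ne0)\le C/N. \tag{A.8}$$

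In Case H this holds because the direction of $Y$ has density between $c$ and $C$ on the sphere. In Case C the directions of $(Y,1)$ and $(-Y,1)$ have such densities on $\{u_\ell\ge1/4\}$. The two terms of $B_q$ do not cancel, since the first vanishes unless $y_1>0$ and the second vanishes unless $y_1<0$.

*2°. Symmetry makes the test statistic small.* For a distribution $G$ on $\mathbf R^k$, put

$$T(G)=\sum_q\Big|\int B_q\,dG\Big|.$$

We claim that if $G$ is absolutely continuous and $\varepsilon$-symmetric about $0$, then

$$T(G)\le C\varepsilon N^{1/\gamma}. \tag{A.9}$$

Let $G^*=G$ in Case H and $G^*=G^\sharp$ in Case C. By (3) and Lemma 2.3, $\sup|S_{G^*}|\le2\varepsilon$. For a suitable choice of signs, $f=\sum_q\pm\beta_q$ satisfies $T(G)=\int f\,dG^*$.

Use the uniform probability measure $da$ on the sphere, and let $\Delta$ be the spherical Laplacian. Disjointness of the supports gives $\|f\|_2\le1$ and $\|\Delta^\ell f\|_2\le Cs^{-2\ell}$.

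The operator $\mathcal Sg(u)=\int\operatorname{sgn}(a'u)g(a)\,da$ multiplies spherical harmonics of odd degree $j$ by

$$\lambda_j=(-1)^{(j-1)/2}\,\frac{\Gamma(\ell/2)\,\Gamma(j/2)}{\pi\,\Gamma((j+\ell)/2)}$$

(see Rubin (1999)). In particular $|\lambda_j|\ge cj^{-\ell/2}$.

Expand $f=\sum_{j\text{ odd}}f_j$ in spherical harmonics, and put $g=\sum f_j/\lambda_j$. The eigenvalue of $-\Delta$ in degree $j$ is at least $j^2$. Hölder's inequality therefore gives

$$\|g\|_2^2\le C\sum_jj^\ell\|f_j\|_2^2\le C\,\|\Delta^\ell f\|_2^{1/2}\,\|f\|_2^{3/2}\le Cs^{-\ell}.$$

Both $\mathcal Sg$ and $f$ are continuous, so they agree everywhere. By Fubini's theorem,

$$T(G)=\int S_{G^*}(a)g(a)\,da\le C\varepsilon s^{-\ell/2}.$$

Since $\ell/(2\ell-2)=1/\gamma$, this is (A.9).

*3°. A fixed projection of a random sample.* Let $X_{ij}$, for $1\le i\le m$ and $1\le j\le N$, be independent $N(0,I_d)$ vectors, and put $n=mN$. Fix $A$ with orthonormal rows and $\theta$ with $\|\theta\|\le10$. Put

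$$Y_{ij}=AX_{ij}-\theta,\qquad W=\frac1n\sum_{i=1}^m\sum_{q=1}^N\Big|\sum_{j=1}^NB_q(Y_{ij})\Big|.$$

Consider the event that exactly one term of an inner sum is nonzero and that this term has absolute value at least 1/2. By (A.8), its probability is at least $c(1-C/N)^{N-1}$. Thus, for large $N$, we have $EW\ge4\kappa$ with $\kappa>0$ depending only on $k$.

Choose $b>0$, also depending only on $k$, so that $P(\|Y_{ij}\|\le b)\le\kappa/4$ for all $\theta$. Changing one observation changes $W$ by at most $2/n$. By the bounded differences inequality and Hoeffding's inequality, the conditions

$$W\ge3\kappa,\qquad\#\{(i,j):\|Y_{ij}\|\le b\}\le\kappa n/2 \tag{A.10}$$

hold with probability at least $1-2e^{-\kappa^2n/8}$.

*4°. A net of projections.* Let $\eta=c_0s\le1$, where the constant $c_0$ is fixed in step 5°. Choose a net among the pairs $(A,\theta)$ of step 3°, such that every pair is within $\eta$ of a net pair in each component. Matrices are compared in the Frobenius norm. A volume bound allows a net of size at most

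$$(C/\eta)^{k(d+1)}\le e^{Cd\log N}.$$

If $d\le n$, an $n\times d$ standard Gaussian matrix has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ (Davidson and Szarek (2001)). On that event,

$$\frac1n\sum_{i,j}(u'X_{ij})^2\le9\|u\|^2\quad\text{for all }u\in\mathbf R^d. \tag{A.11}$$

Now suppose that

$$d\le c\,mN/\log N, \tag{A.12}$$

with $c$ small and $N$ large. A union bound gives a realization satisfying (A.11), and satisfying (A.10) at every net pair. Fix that realization. Let $F_i$ be the average of the uniform distributions on the balls of radius $\eta$ about $X_{i1},\ldots,X_{iN}$.

*5°. All projections.* Suppose that every $AF_i$ is $\varepsilon$-symmetric about $\theta$, where $\varepsilon<1/4$. By affine invariance we may assume that $A$ has orthonormal rows.

If $\|\theta\|>10$, put $u=\theta/\|\theta\|$. By (A.11), at most $n/9$ of the points have $u'AX_{ij}\ge9$. Since $\eta\le1$, some $AF_i$ gives probability at most 1/9 to the halfspace $\{y:u'(y-\theta)\ge0\}$. This contradicts (1), which holds in both cases by Lemma 2.1. So $\|\theta\|\le10$.

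Take a net pair $(A_0,\theta_0)$ within $\eta$ of $(A,\theta)$, and let $Y_{ij}=A_0X_{ij}-\theta_0$. For $x$ in the ball about $X_{ij}$,

$$\|(Ax-\theta)-Y_{ij}\|\le\|(A-A_0)X_{ij}\|+2\eta.$$

By (A.11) and the Cauchy–Schwarz inequality, the average of the right side over $i$ and $j$ is at most $5\eta$.

Let $G_i$ be the distribution of $AX-\theta$ for $X\sim F_i$. Use the first bound in (A.7) when $\|Y_{ij}\|\le b$, and the second otherwise. With (A.10), this gives

$$\frac1m\sum_{i=1}^mT(G_i)\ge3\kappa-2\cdot\frac\kappa2-\frac{5C\eta}{sb}\ge\kappa,$$

provided $c_0$ was chosen small enough in terms of $k$. Each $G_i$ is absolutely continuous and $\varepsilon$-symmetric about $0$. Hence (A.9) yields $\kappa\le C\varepsilon N^{1/\gamma}$.

Choose $N=\lfloor c\,\varepsilon^{-\gamma}\rfloor$, with $c$ small enough that this inequality is false. For $\varepsilon\le\varepsilon_0$, the integer $N$ is as large as required above, and (A.12) follows from the hypothesis of the theorem. Thus no such pair $(A,\theta)$ exists. □
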